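# How Deep Must a One-shot Neural Combinatorial Solver Be: The Depth–Quality Trade-off for Cardinality-Constrained Covering

Claude

*Autonomous unpublished manuscript*

## Abstract

One-shot neural solvers for combinatorial optimization (CO) replace a long sequence of decisions by one forward pass. Wang et al. (2023) showed how such a network can respect a cardinality constraint, applied it to the max covering problem (MCP), and left its approximation ratio open. Existing lower bounds are of three kinds: 1) NP-hardness, which starts only above $1-1/e$; 2) oracle bounds, which hide the instance from the solver; 3) locality bounds, which apply only to message passing. None prevents a constant-depth transformer from matching the greedy algorithm. We prove a reduction that applies to every architecture: a depth-$D$ solver with ratio $2^{-\gamma}$ on instances of size $N$ can evaluate any Boolean circuit of polylogarithmic width and depth nearly $(\log N)/\gamma$ in depth $D+O(1)$. Three results follow. First, constant-depth solvers of quasi-polynomial size either approach $1-1/e$ or cannot reach $2^{-(\log N)^{1-\varepsilon}}$, and the former holds exactly when $\mathsf{NC}^1$ collapses to quasi-polynomial $\mathsf{TC}^0$. Second, under a sequentiality hypothesis, the best ratio at depth $D$ is $N^{-1/D}$ up to a $\mathrm{poly}(\log\log N)$ factor in the exponent. Third, without any hypothesis, solvers built from AND, OR, NOT and parity gates need depth $(\log N)^{1/3-o(1)}$ for any constant ratio. The bounds tolerate soft outputs and large violations of the budget. The constant-depth bounds also hold on average over explicit training distributions.

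## 1 INTRODUCTION

Learning to solve CO problems in one shot is attractive because a shallow network runs in parallel and can be trained on the objective alone (Karalias & Loukas, 2020). For cardinality constraints, the CardNN solvers of Wang et al. (2023) pass the scores of an encoder through a Gumbel-Sinkhorn layer with bounded constraint violation. They perform well on MCP, which asks for $k$ sets covering as many objects as possible. MCP has since become a standard benchmark for the approach (Bu et al., 2024; Karalias et al., 2025; Soleymani et al., 2026). Feasibility says nothing about quality, however, and both Wang et al. (2023) and Soleymani et al. (2026) list approximation guarantees as future work. An auto-regressive solver can imitate the greedy algorithm and obtain ratio $1-1/e$ (Nemhauser et al., 1978). How much of that guarantee survives in one shot?

Three lines of work bear on the question (Table 1). 1) Exceeding $1-1/e$ by a constant is NP-hard (Feige, 1998), but this does not separate shallow solvers from deep ones. 2) Submodular maximization needs $\Omega(\log N/\log\log N)$ rounds of value queries (Balkanski & Singer, 2018), but a network is given the whole set system. 3) Covering and matching problems need many rounds of local communication (Kuhn et al., 2016), but attention, sorting and Sinkhorn normalization are global operations.

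Table 1: Lower bounds relevant to one-shot covering. The last three rows allow quasi-polynomial size.

| source | solvers covered | what is excluded | assumption |
|---|---|---|---|
| Feige (1998) | polynomial time | ratio $1-1/e+\varepsilon$ | $\mathsf P\ne\mathsf{NP}$ |
| Balkanski & Singer (2018) | value queries to a submodular function | constant ratio in $o(\log N/\log\log N)$ rounds | none |
| Kuhn et al. (2016) | local algorithms for vertex cover or matching | constant ratio in $o(\sqrt{\log N/\log\log N})$ rounds | none |
| Theorem 3.1 | threshold circuits | ratio $2^{-(\log N)^{1-\varepsilon}}$ at constant depth | $\mathsf{NC}^1\not\subseteq\mathsf{qTC}^0$ (necessary) |
| Theorem 3.4 | threshold circuits | ratio $2^{-\gamma}$ at depth $\frac{\log N}{\gamma\,\mathrm{poly}(\log\log N)}$ | Hypothesis 3.3 |
| Theorem 3.5 | $\mathsf{AC}[\oplus]$ circuits | constant ratio at depth $(\log N)^{1/3-\varepsilon}$ | none |

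To cover every architecture, we treat a solver as a circuit and show that approximate covering is a universal way to spend depth. Any computation can be turned, in constant depth, into an MCP instance. If the computation accepts, $k$ sets cover everything. If it rejects, even far more than $k$ sets cover almost nothing. To our knowledge, no reduction of this kind was known for any constant ratio below $1-1/e$. **The contributions are as follows:**

• **A Gap Theorem for Max Covering.** We encode a circuit of depth $L$ and width $W$ with gap $2^\gamma$ in an instance of size $2^{\gamma L\,\mathrm{polylog}(LW)}$ (Theorem 2.4). This result is unconditional. Its near-linear dependence on $\gamma L$ makes the trade-off below nearly tight.

• **An Exact Criterion for One-shot Solvability.** A constant-depth solver with any constant ratio exists if and only if $\mathsf{NC}^1\subseteq\mathsf{qTC}^0$ (Theorem 3.1). Training for a fixed distribution does not avoid the obstruction (Theorem 4.1).

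• **The Depth–Quality Trade-off.** Ratio $2^{-\gamma}$, for $\gamma\geq3$, is attainable at depth $O(1+(\log N)/\gamma)$. Under a sequentiality hypothesis this is optimal up to $\mathrm{poly}(\log\log N)$ (Theorem 3.4). Allowing the solver $B$ times its budget only changes $\gamma$ by $\log B$ in the lower bound.

## 2 CARDINALITY-CONSTRAINED ENCODINGS OF COMPUTATION

An MCP instance consists of an incidence matrix $\mathbf A\in\{0,1\}^{m\times n}$, whose rows are sets and whose columns are objects, and a budget $k$. For $\mathbf x\ge0$ let

$$J_{\mathbf A}(\mathbf x)=\sum_{j=1}^n\min\Big(1,\sum_{i=1}^m x_i\mathbf A_{ij}\Big),\qquad \mathrm{OPT}=\max_{\mathbf x\in\{0,1\}^m,\ \|\mathbf x\|_0\le k}J_{\mathbf A}(\mathbf x).\tag{1}$$

For binary $\mathbf x$, $J$ counts the covered objects. For soft $\mathbf x$, it is the objective estimator of Wang et al. (2023) with unit values. An instance has *size* $N$ if $m=n=N$ and $k\le N$. Smaller matrices are padded with zeros. Logarithms are binary.

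### 2.1 SOLVERS AS CIRCUITS

A *threshold circuit* has NOT gates and unbounded fan-in gates that test whether at least a given number of their inputs equal 1. An $\mathsf{AC}[\oplus]$ *circuit* has NOT gates and unbounded fan-in AND, OR and parity gates. Size counts wires, and *quasi-polynomial* means $2^{(\log N)^{O(1)}}$.

The class $\mathsf{qTC}^0$ consists of functions with constant-depth threshold circuits of quasi-polynomial size. The class $\mathsf{NC}^1$ consists of functions with fan-in-two circuits of logarithmic depth. All classes are non-uniform, so it does not matter how the weights of a network were found.

**Definition 2.1** (Solver and Deficit). A *solver* of depth $D$ and size $S$ is a probability distribution over circuits of at most that depth and size. Each circuit maps an instance of size $N$ to a vector $\mathbf x\in[0,1]^N$ in binary fixed-point notation. For an integer $\gamma\ge1$, the solver has *deficit* at most $\gamma$ if there are $B\ge1$ and $\rho\in(0,1]$ with $B/\rho\le2^\gamma$ such that, on every instance,

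$$\|\mathbf x\|_1\le Bk\ \text{ always},\qquad \mathbb E\,J_{\mathbf A}(\mathbf x)\ge\rho\cdot\mathrm{OPT}.\tag{2}$$

In particular, a feasible solver with ratio $2^{-\gamma}$ has deficit at most $\gamma$.

*Remark* 2.2 (Which networks are covered). Represent numbers with $O(\log N)$ bits in fixed point. A function of constantly many such numbers is a polynomial-size table. Sums and sorting have constant-depth threshold circuits (Chandra et al., 1984). Hence a message-passing layer, an attention layer, a Sinkhorn normalization and a top-$k$ selection each cost constant depth, as do their backward passes (cf. Merrill & Sabharwal, 2023). Choosing the best of polynomially many samples also costs constant depth. Random features and Gumbel noise are part of the distribution over circuits.

### 2.2 A CHAIN OF SKETCHES WITH SHORT MEMORY

Let $\mathbb F$ be the field with two elements. A *layered circuit* $C$ of depth $L\ge1$ and width $W=2^d$, $d\ge2$, maps $z\in\mathbb F^W$ to $C(z)=g_L(1)$, where

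$$g_0=z,\qquad g_\ell(y)=c_\ell(y)+g_{\ell-1}(\alpha_\ell(y))\,g_{\ell-1}(\beta_\ell(y))\quad(y\in[W]).\tag{3}$$

Here $c_\ell\in\mathbb F^W$ and $\alpha_\ell,\beta_\ell:[W]\to[W]$ are fixed. These gates include AND, NAND, NOT and copying. Every fan-in-two circuit therefore takes this form, with width polynomial in its size and depth larger by a constant factor.

We summarize the computation by a chain of small matrices. Fix an integer $\kappa\ge1$ and call a vector $s\in\mathbb F^\kappa$ a *coin*. For a matrix $Z$ with more than $\kappa$ rows, define $\pi_sZ$ by adding $s_u$ times the last row to row $u$ for each $u\le\kappa$, and then deleting the last row. For three matrices $Z=(Z^1,Z^2,Z^3)$ with equally many columns, write

$$\langle Z\rangle_{uvw}=\sum_y Z^1_{uy}Z^2_{vy}Z^3_{wy}.$$

Set

$$p=\kappa(3d+1),\qquad T=Lp,\qquad K=4\kappa^2.$$

Let $P_L\in\mathbb F^{\kappa\times W}$ have a single 1, in position $(1,1)$. Given coins $\mathbf s=(s_1,\dots,s_T)$, run Alg. 1 for $\ell=L,\dots,1$. Pad each recorded matrix with zero columns until it has $K$ columns.

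---

**Algorithm 1: Phase $\ell$ of the Sketch Chain**

**Input:** matrix $P_\ell\in\mathbb F^{\kappa\times W}$; layer $g=g_{\ell-1}$; the next $p$ coins.

1. Set $Z^1=P_\ell$. Let $Z^2,Z^3\in\mathbb F^{\kappa\times W}$ have first rows $g\circ\alpha_\ell$ and $g\circ\beta_\ell$, and zeros elsewhere.
2. **Repeat** $d$ times:
   - (a) Split each $Z^e$ into its left and right halves, and stack the left half on top of the right half.
   - (b) **For** $e=1,2,3$, **repeat** $\kappa$ times: take the next coin $s_i$; record as $H_i$ the array $\langle Z\rangle$, arranged as a matrix whose row index is its $e$-th index; set $Z^e\leftarrow\pi_{s_i}Z^e$.
3. Each $Z^e$ is now one column. Let $V\in\mathbb F^{2\kappa}$ be $Z^2$ stacked on top of $Z^3$.
4. **Repeat** $\kappa$ times: take the next coin $s_i$; record $H_i=V$; set $V\leftarrow\pi_{s_i}V$.

**Output:** the matrix $P_{\ell-1}$ of the linear map $g\mapsto V$.

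---

**Proposition 2.3.** *Each $H_i=H_i(z;\mathbf s)$ has a fixed shape $h_i\times K$ with $\kappa<h_i\le2\kappa$. Moreover:*

*1) $H_i$ depends only on $z$ and the coins $s_j$ with $i-2p<j<i$.*

*2) There are maps $\varphi_1,\dots,\varphi_T$, independent of $z$, with $\varphi_1(\mathbf s,H_1)=C(z)$ and $\varphi_{i+1}(\mathbf s,H_{i+1})=\pi_{s_i}H_i$ for $i<T$.*

*3) For fixed $\mathbf s$, the matrix $\pi_{s_T}H_T$ is a linear function of $z$.*

The proof is in Appendix C.1. The chain is a variant of layer-by-layer sum-checking (Lund et al., 1992; Goldwasser et al., 2015), with a halving step like that of inner-product arguments (Bootle et al., 2016). It differs in removing one row at a time. Consequently, only one nonzero column is annihilated at each step, and that column spells out the coin.

### 2.3 FROM THE CHAIN TO MAX COVERING

**Theorem 2.4** (Gap Theorem). *Let $C$ be a layered circuit of depth $L$ and width $W=2^d$, and let $\gamma\ge1$ be an integer. There are integers $k,m,n$ with $k\le\min(m,n)$ and*

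$$\log\max(m,n)=O\big(\gamma Ld^2\log^7(Ld)\big),$$

*and matrices $\mathbf A(z)\in\{0,1\}^{m\times n}$ for $z\in\mathbb F^W$, such that:*

*1) Each entry of $\mathbf A(z)$, as a function of $z$, is the indicator of a possibly empty affine subspace.*

*2) If $C(z)=1$, some $k$ sets partition the $n$ objects.*

*3) If $C(z)=0$, then $J_{\mathbf A(z)}(\mathbf x)\le2^{-\gamma}\big(1+\|\mathbf x\|_1/k\big)\,n$ for all $\mathbf x\ge0$.*

*Proof sketch:* A set is a coin sequence together with a claimed chain of matrices. Its objects are copies of the coin sequence in which every $2p$-th coin is shifted by a claimed column. For true claims, the shift permutes the coin sequences, so the true chains partition the objects. A false chain has a last error, and some column of that error spells out the coin. The shift then cancels the coin, which puts one object of the set into a fixed sparse region. A product construction turns this one object into almost all of the set. Short memory keeps the number of factors at $\gamma\cdot\mathrm{polylog}(LW)$. The full proof is in Appendix C.2. □

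**Corollary 2.5** (Solvers Parallelize Computation). *There is an absolute constant $c\ge1$ with the following property. Suppose that*

$$\log N\ge c\,\gamma Ld^2\log^7(Ld),\tag{4}$$

*and that instances of size $N$ have a threshold or $\mathsf{AC}[\oplus]$ solver of depth $D$, size $S$ and deficit at most $\gamma$. Then every layered circuit of depth $L$ and width $2^d$ is computed by a deterministic circuit of the same type as the solver, with depth at most $D+c$ and size at most $(SN)^c$ (proof in Appendix C.3).*

## 3 ONE-SHOT SOLVING THE WORST-CASE COVERING TASKS

In this section, a solver means a family with one member for each large $N$. The proofs are in Appendices C.4–C.7.

**Constant Depth**. There is no intermediate outcome between nearly matching the greedy algorithm and losing an almost polynomial factor.

**Theorem 3.1.** *For threshold solvers of constant depth and quasi-polynomial size, the following are equivalent:*

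*(a) For some $\varepsilon\in(0,1)$, there is a solver with deficit at most $(\log N)^{1-\varepsilon}$.*

*(b) For every $\varepsilon>0$, there is a solver with feasible binary outputs and ratio $1-1/e-\varepsilon$.*

*(c) $\mathsf{NC}^1\subseteq\mathsf{qTC}^0$.*

The failure of (c) is the quasi-polynomial form of the conjecture $\mathsf{TC}^0\ne\mathsf{NC}^1$, which underlies the usual limitations of transformers. By the equivalence, no weaker assumption can rule out these solvers.

**Growing Depth**. The next bound is the adaptive sequencing method of Balkanski et al. (2019), tuned to stop after $D$ rounds. We include it to show that our lower bound is nearly tight.

**Proposition 3.2.** *For $1\le D\le\lceil\log N\rceil$, there is a polynomial-size threshold solver of depth $O(D)$ with feasible binary outputs and ratio $1/(2+2N^{1/D})$.*

The lower bound assumes that some computation cannot be parallelized.

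**Hypothesis 3.3** (Sequentiality). There is a constant $b\ge1$ such that, for all large $L$, some layered circuit of depth $L$ and width at most $L^b$ has no equivalent threshold circuit of size at most $2^{L^{1/b}}$ and depth less than $L/(\log L)^b$.

The natural candidate is a long iteration of a shallow hash function. The hypothesis is a worst-case, subexponential-size version of the assumption that such iterations are inherently sequential (cf. Boneh et al., 2018).

**Theorem 3.4.** *Under Hypothesis 3.3, every threshold solver of quasi-polynomial size, depth $D=D(N)$ and deficit at most $\gamma=\gamma(N)$ satisfies*

$$\gamma D=\Omega\left(\frac{\log N}{(\log\log N)^{b+9}}\right).$$

Together with Proposition 3.2, this determines the least deficit at depth $\Theta(D)$, for $D\le\log N$. It is $(\log N)/D$ up to a factor $\mathrm{poly}(\log\log N)$.

**Theorem 3.5.** *Unconditionally, every $\mathsf{AC}[\oplus]$ solver of quasi-polynomial size, depth $D$ and deficit at most $\gamma$ satisfies*

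$$\gamma D^3=\Omega\left(\frac{\log N}{(\log\log N)^{10}}\right).$$

This applies, for example, to fixed-depth transformers with unique hard attention (Hao et al., 2022) or constant precision (Li et al., 2024).

**Consequences for CardNN**. With a fixed encoder, a fixed number of Sinkhorn iterations and $R$ gradient steps at test time, CardNN has depth $O(R+1)$. Unless $\mathsf{NC}^1\subseteq\mathsf{qTC}^0$, no weights, temperatures or noise levels give it a constant ratio with bounded $R$, even with quasi-polynomially many Gumbel samples. Under Hypothesis 3.3, a constant ratio requires $R\ge(\log N)^{1-o(1)}$. Both statements persist if the budget may be exceeded by a polylogarithmic factor.

## 4 ONE-SHOT SOLVING THE DISTRIBUTIONAL COVERING TASKS

A learned solver is usually trained and tested on one distribution, so it might hope to avoid the worst case. We show that explicit distributions are already hard.

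**Problem Formulation**. Fix $\varepsilon\in(0,1)$ and a group $G\in\{\mathbb Z_3,A_5\}$. Encode group elements by six bits, and read unused codes as the identity. Let $C_{G,w}$ be a layered circuit testing whether a word of $w$ elements multiplies to the identity. A balanced tree gives $L,d=O(\log w)$. Set

$$\log N_w=\lceil\log w\rceil^{\lceil4/\varepsilon\rceil},\qquad\gamma_w=\lfloor(\log N_w)^{1-\varepsilon}\rfloor.$$

Since $(\log N_w)^\varepsilon\ge\log^4w$, Eq. (4) holds for large $w$.

To sample from $\mu_{G,w}$, draw a uniform word $z$ whose product is the identity, with unused input bits set to zero. Apply Theorem 2.4 to $C_{G,w}$ with parameter $\gamma_w+6$, and pad $\mathbf A(z)$ to size $N_w$. In every such instance, $k$ disjoint sets cover all objects other than the padding.

*Average deficit* is defined as in Eq. (2), with the expectation also taken over $\mu_{G,w}$. The budget bound must still hold on all inputs, as it does after a top-$k$ layer.

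**Theorem 4.1.** *Consider solvers of constant depth and size quasi-polynomial in $N_w$.*

*1) If a threshold solver has average deficit at most $\gamma_w$ on $\mu_{A_5,w}$ for all large $w$, then $\mathsf{NC}^1\subseteq\mathsf{qTC}^0$.*

*2) No $\mathsf{AC}[\oplus]$ solver has average deficit at most $\gamma_w$ on $\mu_{\mathbb Z_3,w}$ for infinitely many $w$.*

The proof is in Appendix C.8. The quantity bounded here is the self-supervised training objective itself, so more data or a better optimizer cannot help.

## 5 CONCLUSIONS

Approximate max covering can absorb an arbitrary computation of depth nearly $(\log N)/\gamma$ and polylogarithmic width. This ties the existence of good one-shot solvers exactly to a collapse of circuit classes. Under a sequentiality hypothesis, it also identifies the ratio available at each depth. The bounds hold whether the cardinality constraint is enforced exactly or very loosely. On general covering instances, a better constraint layer therefore cannot substitute for sequential computation.

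## A RELATED WORK

**Guarantees and Limits for CO Networks**. Sato et al. (2019), Loukas (2020) and Loevenich et al. (2026) bound the power of graph networks through the information that can reach a node. Our solvers see the whole input, so the obstruction has to be computational. Circuit lower bounds are known for approximating cliques (Chen & Flum, 2016) and spin-glass optima (Gamarnik et al., 2021). In contrast, our bounds concern ratios far below what the greedy algorithm attains. Metric problems are more favorable. Qian et al. (2026) give network guarantees for uniform facility location, and Czumaj et al. (2026) approximate Euclidean $k$-median in constantly many massively parallel rounds.

**Interactive Proofs and Gap Reductions**. Using accepting transcripts as the items of an optimization problem goes back to Feige et al. (1996), and amplification by products is standard. The closest idea to ours is due to Feige & Kilian (1997). They shorten a long interactive proof to a brief game by targeting the round where a false claim becomes true. Fortnow et al. (2008) study approximation of succinct game values, a problem equivalent to fractional set cover. A set cover gap only guarantees that a small budget leaves *some* object uncovered, which is compatible with an easy solution covering 99% of them. Theorem 2.4 leaves *almost all* objects uncovered. The one-row eliminations and the shifted coins are what we introduce to achieve this.

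## B LIMITATIONS

1) The lower bounds for threshold solvers are conditional. By Theorem 3.1, removing the condition would separate $\mathsf{NC}^1$ from $\mathsf{qTC}^0$. The near-logarithmic bound uses the stronger Hypothesis 3.3. We do not claim that the unconditional exponent $1/3$ is tight.

2) The results are asymptotic, and the hard instances are large and structured. They do not conflict with good performance on existing benchmarks.

3) Our sets grow with $N$, and the instances are not metric. The reduction gives no bound for graph matching or metric facility location.

## C PROOF OF THEOREMS

Recall that $p=\kappa(3d+1)$, $T=Lp$ and $K=4\kappa^2$. For a matrix $Z$, let $Z[v]\in\mathbb F^\kappa$ denote the first $\kappa$ entries of column $v$. Besides standard tail bounds, we use four published results.

- **Approximate majority** (Ajtai, 1983). Polynomial-size, constant-depth AND/OR/NOT circuits can distinguish strings with at least a $3/4$ fraction of ones from strings with at most a $1/4$ fraction.
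- **Parallel covering** (Blelloch et al., 2011). For fixed $\varepsilon>0$, MCP has a randomized $\mathsf{NC}$ algorithm with ratio $1-1/e-\varepsilon$. In circuit terms, fan-in-two circuits of polynomial size and polylogarithmic depth, supplied with random bits, output feasible solutions with this expected ratio.
- **Counting modulo 3** (Razborov, 1987; Smolensky, 1987). If an $\mathsf{AC}[\oplus]$ circuit of depth $D$ and size $S\ge16$ decides whether the sum of $w$ bits is divisible by 3, then $\log w=O(D\log\log S)$, with an absolute constant.
- **Word problem** (Barrington, 1989). Deciding whether a word over $A_5$ multiplies to the identity is $\mathsf{NC}^1$-complete under constant-depth reductions.

### C.1 PROOF OF PROPOSITION 2.3

*Proof.* Step 2(a) turns $\kappa$ rows into $2\kappa$ rows, and step 2(b) restores $\kappa$ rows. Each recorded matrix therefore has between $\kappa+1$ and $2\kappa$ rows, and at most $(2\kappa)^2=K$ columns before padding. A phase uses $3\kappa d+\kappa=p$ coins.

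For fixed coins, $Z^2$, $Z^3$ and $V$ are obtained from $g_{\ell-1}$ by linear operations that never involve $Z^1$. Thus $P_{\ell-1}$ is well defined and depends only on the wiring and the coins of phase $\ell$. A matrix $H_i$ recorded in phase $\ell$ is determined by $z$, by $P_\ell$, and by at most $p-1$ earlier coins of that phase. Since $P_\ell$ uses only the $p$ coins of the preceding phase, 1) follows. The final vector is $P_0z$, which gives 3).

For 2), follow a *summary* through the algorithm. At the start of phase $\ell$ it is $P_\ell g_\ell$. During steps 1 and 2 it is $\langle Z\rangle$, and during steps 3 and 4 it is $V$. The final summary of a phase is the initial summary of the next.

Using coin $s_i$ changes the summary from $H_i$ to $\pi_{s_i}H_i$, up to arrangement and padding. In step 2(b) this holds because a row operation on $Z^e$ acts in the same way on the $e$-th index of $\langle Z\rangle$.

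At every other change, the old summary can be recovered from the new one and $\mathbf s$, without $z$:

- In step 1, Eq. (3) gives $(P_\ell g_\ell)_u=(P_\ell c_\ell)_u+\langle Z\rangle_{u11}$.
- In step 2(a), the new triple $Z'$ satisfies $\langle Z\rangle_{uvw}=\langle Z'\rangle_{uvw}+\langle Z'\rangle_{u+\kappa,v+\kappa,w+\kappa}$.
- In step 3, $\langle Z\rangle_{uvw}=Z^1_uV_vV_{\kappa+w}$, and $Z^1$ depends only on $\mathbf s$.

Composing the recoveries between coins $i$ and $i+1$ defines $\varphi_{i+1}$. Composing those before the first coin, and using $C(z)=(P_Lg_L)_1$, defines $\varphi_1$. The same formulas define these maps on all matrices of the appropriate shapes. □

### C.2 PROOF OF THEOREM 2.4

We first record the property of $\pi_s$ on which the construction rests.

**Lemma C.1.** *If $Z\ne0$ and $\pi_sZ=0$, then $Z[v]=s$ for some column $v$.*

*Proof.* Take a nonzero column $v$. If its last entry were 0, then $\pi_s$ would only delete that entry, and the result would be nonzero. So its last entry is 1. The first $\kappa$ entries of its image are then $Z[v]+s$, which must vanish. □

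*Proof of Theorem 2.4.* Put $r=2pK=8\kappa^3(3d+1)$. Let $\kappa$ be the least positive integer with

$$2^\kappa\ge11rL.\tag{5}$$

Then $\kappa=O(\log(Ld))$.

**Step 1: the base instance.** The objects are $U=[2p]\times[K]\times(\mathbb F^\kappa)^T$. A *transcript* is a tuple $\tau=(\mathbf s,M_1,\dots,M_T)$, where $\mathbf s$ is a coin sequence and $M_i\in\mathbb F^{h_i\times K}$. It is *accepted* on input $z$ if

$$\varphi_1(\mathbf s,M_1)=1,\qquad\varphi_{i+1}(\mathbf s,M_{i+1})=\pi_{s_i}M_i\ \ (i<T),\qquad\pi_{s_T}M_T=\pi_{s_T}H_T(z;\mathbf s).\tag{6}$$

For $(u,v)\in[2p]\times[K]$, define the shifted sequence $\mathbf b^{u,v}(\tau)$ by

$$b_i=\begin{cases}s_i+M_i[v]&\text{if } i\equiv u\pmod{2p},\\ s_i&\text{otherwise.}\end{cases}\tag{7}$$

If $\tau$ is accepted, let $E_\tau=\{(u,v,\mathbf b^{u,v}(\tau)):u\in[2p],\,v\in[K]\}$, a set of exactly $r$ objects. Otherwise let $E_\tau=\emptyset$.

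If $i\equiv u\pmod{2p}$, then Eq. (7) changes no coin with index strictly between $i-2p$ and $i$. Proposition 2.3(1) therefore gives

$$H_i\big(z;\mathbf b^{u,v}(\tau)\big)=H_i(z;\mathbf s)\qquad\text{whenever } i\equiv u\pmod{2p}.\tag{8}$$

**Step 2: accepted inputs.** Suppose $C(z)=1$. For each $\mathbf s$, the transcript $\tau_{\mathbf s}$ with $M_i=H_i(z;\mathbf s)$ is accepted, by Proposition 2.3(2).

Fix $(u,v)$ and consider the map $\mathbf s\mapsto\mathbf b^{u,v}(\tau_{\mathbf s})$. By Eq. (8), applying it twice adds each shift twice, which gives the identity. So the map is a bijection. Hence the $2^{\kappa T}$ sets $E_{\tau_{\mathbf s}}$ partition $U$.

**Step 3: rejected inputs.** Suppose $C(z)=0$. Define

$$R=\big\{(u,v,\mathbf b)\in U:\ b_i=H_i(z;\mathbf b)[v]\ \text{ for some } i\equiv u\ (\mathrm{mod}\ 2p)\big\}.$$

The matrix $H_i(z;\mathbf b)$ does not depend on $b_i$. Each of these equations therefore holds for a $2^{-\kappa}$ fraction of all $\mathbf b$. At most $L$ indices are congruent to $u$, so Eq. (5) gives

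$$|R|/|U|\le L2^{-\kappa}\le1/(11r).\tag{9}$$

We claim that every nonempty $E_\tau$ meets $R$. Write $H_i=H_i(z;\mathbf s)$. Since $\varphi_1(\mathbf s,M_1)=1$ and $\varphi_1(\mathbf s,H_1)=0$, we have $M_1\ne H_1$. Let $i$ be the largest index with $M_i\ne H_i$. If $i<T$, then

$$\pi_{s_i}M_i=\varphi_{i+1}(\mathbf s,M_{i+1})=\varphi_{i+1}(\mathbf s,H_{i+1})=\pi_{s_i}H_i.$$

If $i=T$, the same equality is the last condition of Eq. (6). Lemma C.1, applied to $M_i+H_i$, gives a column $v$ with $M_i[v]+H_i[v]=s_i$. Choose $u\equiv i\pmod{2p}$ and let $\mathbf b=\mathbf b^{u,v}(\tau)$. By Eqs. (7) and (8),

$$b_i=s_i+M_i[v]=H_i[v]=H_i(z;\mathbf b)[v].$$

Thus $(u,v,\mathbf b)\in E_\tau\cap R$, as claimed.

**Step 4: the product.** Let $t=8r\gamma$. The final instance has objects $U^t$, one set $E_{\tau_1}\times\dots\times E_{\tau_t}$ for each $t$-tuple of transcripts, and budget $k=2^{\kappa Tt}$. Thus $n=r^tk$, and every nonempty set has $n/k$ objects.

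Only the last condition of Eq. (6) involves $z$, and it is an affine system by Proposition 2.3(3). An incidence entry is therefore either identically zero or the conjunction of $t$ affine systems. This proves 1). The product of $t$ copies of the partition in Step 2 proves 2).

For 3), let $R^*$ consist of the tuples in $U^t$ with at least $4\gamma$ coordinates in $R$. By Eq. (9),

$$\frac{|R^*|}{n}\le\binom{t}{4\gamma}(11r)^{-4\gamma}\le\Big(\frac{2e}{11}\Big)^{4\gamma}\le2^{-\gamma}.$$

Now draw a uniform object from a nonempty product set. Its coordinates are independent, and by Step 3 each lies in $R$ with probability at least $1/r$. The number of coordinates in $R$ has mean at least $8\gamma$. By the Chernoff bound, it is below $4\gamma$ with probability at most $e^{-\gamma}$. Every set therefore has at most $2^{-\gamma}n/k$ objects outside $R^*$. Consequently,

$$J_{\mathbf A(z)}(\mathbf x)\le|R^*|+\sum_i x_i\sum_{j\notin R^*}\mathbf A(z)_{ij}\le2^{-\gamma}n+\|\mathbf x\|_1\,2^{-\gamma}\frac nk.$$

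**Step 5: size.** A transcript has at least $\kappa T$ and at most $T(\kappa+2\kappa K)\le9\kappa^3T$ bits. Also $\log|U|=\log r+\kappa T\le2\kappa T$ by Eq. (5). Hence $k\le\min(m,n)$ and

$$\log\max(m,n)\le9\kappa^3Tt=576\,\gamma L\kappa^7(3d+1)^2.\qquad\square$$

### C.3 PROOF OF COROLLARY 2.5

We prove a slightly more general lemma, which is also needed for Theorem 4.1. Let $\mathbf A(z)$ be the instance of Theorem 2.4 with parameter $\gamma+6$. If $c$ is large enough, Eq. (4) implies $m,n,W,2^\gamma\le N$. Pad the instance to size $N$, and keep $n$ for the number of original objects.

**Lemma C.2.** *Assume Eq. (4). Let $\psi:\mathbb F^W\to\mathbb F^W$ be a random map. Suppose that every realization satisfies $C\circ\psi=C$, and that each of its output bits depends on at most six input bits. Suppose a solver of depth $D$ and size $S$ always satisfies $\|\mathbf x\|_1\le Bk$, and satisfies $\mathbb E\,J\ge\rho n$ on $\mathbf A(\psi(z))$ whenever $C(z)=1$. Here $\rho\le1\le B$ and $B/\rho\le2^\gamma$. Then $C$ has a deterministic circuit of the solver's type, with depth $D+O(1)$ and size $(SN)^{O(1)}$.*

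*Proof.* Each entry of $\mathbf A(z)$ is a constant or an AND of at most $W$ parity checks. Parity has polynomial-size threshold circuits of constant depth. So, for either type of gate, $\mathbf A=\mathbf A(\psi(z))$ is computable in constant depth and size $N^{O(1)}$.

Define a random circuit as follows. Draw $\psi$, a circuit of the solver, a uniform original object $j$, and independent uniform numbers $\theta_1,\dots,\theta_N\in[0,1]$. Hard-wire all of them. On input $z$, compute $\mathbf A$, run the solver to get $\mathbf x$, and output

$$\bigvee_i\big(\mathbf A_{ij}\wedge[x_i>\theta_i]\big).$$

Comparison with a constant has polynomial-size AND/OR/NOT circuits of constant depth.

Given $\mathbf A$, $\mathbf x$ and $j$, the acceptance probability is $1-\prod_i(1-x_i\mathbf A_{ij})$. This lies between $1-1/e$ and $1$ times $\min(1,\sum_ix_i\mathbf A_{ij})$. If $C(z)=1$, the circuit therefore accepts with probability at least $\rho/2$. If $C(z)=0$, Theorem 2.4(3) bounds the probability by $(1+B)2^{-\gamma-6}\le\rho/32$.

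Take the OR of $\lceil4/\rho\rceil\le5/\rho\le5N$ independent copies. It accepts with probability at least $1-e^{-2}>0.8$ in the first case, and at most $5/32<0.2$ in the second.

Finally, we remove the randomness as in Ajtai & Ben-Or (1984). By Hoeffding's inequality and a union bound over the $2^W$ inputs, there are $O(W)$ realizations of which at least $3/4$ are correct on each input. Combine them by approximate majority. □

*Proof of Corollary 2.5.* Take $\psi$ to be the identity. When $C(z)=1$, we have $\mathrm{OPT}=n$, so Eq. (2) supplies the hypothesis of the lemma. □

### C.4 PROOF OF THEOREM 3.1

*Proof.* That (b) implies (a) is immediate.

Assume (a). A function in $\mathsf{NC}^1$ on $w$ bits has a layered circuit with $L,d=O(\log w)$. Take $\log N=\lceil\log w\rceil^{\lceil4/\varepsilon\rceil}$. Then $(\log N)/\gamma\ge\log^4w$, so Eq. (4) holds for large $w$. Corollary 2.5 gives a threshold circuit of constant depth and size $2^{(\log w)^{O(1)}}$. This proves (c).

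Assume (c). Evaluating a complete binary tree of alternating AND and OR gates with $M$ leaves is in $\mathsf{NC}^1$. It therefore has constant-depth threshold circuits of size $2^{(\log M)^{O(1)}}$. Now take the parallel covering circuit, of depth $\Delta=(\log N)^{O(1)}$. Each output bit unfolds into such a tree with $2^{O(\Delta)}$ leaves, labeled by constants and by literals of the instance and the random bits. Replacing each tree by its threshold circuit gives constant depth and quasi-polynomial size. This proves (b). □

### C.5 PROOF OF PROPOSITION 3.2

*Proof.* Assume $\mathrm{OPT}\ge1$ and let $\lambda=N^{1/D}$. Run the following procedure in parallel for each guess $v\in[N]$, and return the best result.

For a family $Y$ of chosen sets, let $X(Y)$ consist of the sets that would cover at least $v/(2k)$ new objects. The family $X(Y)$ shrinks as $Y$ grows. Start with $Y=\emptyset$ and perform $D$ rounds. In each round, put $X_0=X(Y)$. If $X_0$ is empty or $k$ picks have been made, do nothing. Otherwise, add independent uniform picks from $X_0$ to $Y$. Stop as soon as $|X(Y)|<|X_0|/\lambda$ or the total number of picks, counted with repetition, reaches $k$.

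*Depth.* A uniform pick is the first member of $X_0$ in a hard-wired random order. Thus $N$ potential picks can be drawn in parallel. For all prefixes of this sequence at once, compute the covered objects, the marginal gains and $|X(Y)|$. Then select the first prefix that satisfies the stopping rule. These operations use only Boolean gates, counting, and functions of $O(\log N)$ bits. A round therefore has constant depth and polynomial size.

*Ratio.* Consider $v=\mathrm{OPT}$, and let $q$ be the probability that $k$ picks are made. Conditionally on the past, each pick that is made lies in the current $X(Y)$ with probability at least $1/\lambda$. Its expected gain is thus at least $v/(2k\lambda)$. Summing over picks gives $\mathbb E\,J\ge qv/(2\lambda)$.

If fewer than $k$ picks are made, then at the end $|X(Y)|<N/\lambda^D=1$. Each of the $k$ optimal sets then has fewer than $v/(2k)$ uncovered objects, so $J\ge v/2$. Hence

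$$\mathbb E\,J\ge\frac v2\max\Big(\frac q\lambda,\,1-q\Big)\ge\frac{v}{2(1+\lambda)}.\qquad\square$$

### C.6 PROOF OF THEOREM 3.4

*Proof.* Let the solver have size $S\le2^{(\log N)^a}$ with $a\ge1$. Put $L=\lceil(\log N)^{(a+1)b}\rceil$, and let $C$ be the circuit from Hypothesis 3.3, of width $2^d\le L^b$. Both $d$ and $\log(Ld)$ are $O(\log\log N)$. Therefore

$$\Lambda:=\frac{\log N}{c\,\gamma d^2\log^7(Ld)}=\Omega\left(\frac{\log N}{\gamma(\log\log N)^9}\right).$$

If $\Lambda<1$, the claim follows from $D\ge1$. Otherwise $1\le\Lambda\le L$. Cut $C$ into $O(L/\Lambda)$ consecutive blocks of depth at most $\lfloor\Lambda\rfloor$. Each output bit of each block is a layered circuit satisfying Eq. (4). Replace it by the threshold circuit of Corollary 2.5.

The result computes $C$ in depth $O(DL/\Lambda)$. For large $N$, its size is at most

$$L^{b+1}(SN)^c\le2^{(\log N)^{a+1}}\le2^{L^{1/b}}.$$

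Hypothesis 3.3 now gives $D=\Omega(\Lambda/(\log L)^b)$, which is the claim. □

### C.7 PROOF OF THEOREM 3.5

*Proof.* We may assume $D\le\log N$. Testing whether the sum of $w$ bits is divisible by 3 has a layered circuit with $L,d=O(\log w)$.

If Eq. (4) holds for this circuit, Corollary 2.5 gives an equivalent $\mathsf{AC}[\oplus]$ circuit of depth $O(D)$ and size quasi-polynomial in $N$. The Razborov–Smolensky bound then implies $\log w\le c_0D\log\log N$, where $c_0$ depends only on the size bound of the solver.

Choose $\log w=\lceil c_0D\log\log N\rceil+1$. Then Eq. (4) must fail. Since $L,d=O(D\log\log N)$ and $\log(Ld)=O(\log\log N)$, we obtain

$$\log N<c\,\gamma Ld^2\log^7(Ld)=O\big(\gamma D^3(\log\log N)^{10}\big).\qquad\square$$

### C.8 PROOF OF THEOREM 4.1

*Proof.* We use the randomization of Kilian (1988). Draw $\sigma_1,\dots,\sigma_{w-1}$ independently and uniformly from $G$, and let $\sigma_0=\sigma_w$ be the identity. Let $\psi$ replace the $i$-th letter $z_i$ by $\sigma_{i-1}^{-1}z_i\sigma_i$ and set the unused input bits to zero.

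Each realization preserves the product, and each output bit depends on at most six input bits. The first $w-1$ prefix products of $\psi(z)$ are independent and uniform. So, for every word $z$ whose product is the identity, $\mathbf A(\psi(z))$ has distribution $\mu_{G,w}$.

A solver with average deficit at most $\gamma_w$ therefore meets the hypothesis of Lemma C.2. The lemma gives a deterministic circuit for $C_{G,w}$ of constant depth and size $2^{(\log w)^{O(1)}}$.

For $G=A_5$ and threshold gates, Barrington's theorem yields $\mathsf{NC}^1\subseteq\mathsf{qTC}^0$. For $G=\mathbb Z_3$ and $\mathsf{AC}[\oplus]$ gates, restrict the letters to $\{0,1\}$. The Razborov–Smolensky bound gives $\log w=O(\log\log w)$, which fails for all large $w$. □
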